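# How Much Accuracy Is Lost by Reducing Data to Sufficient Statistics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the tree uniqueness threshold, the fields of an anti-ferromagnetic Ising model are easy to estimate from raw data and hard to estimate from sufficient statistics. I ask how large an error this forces on a polynomial-time estimator. Consider regular graphs of large girth, at a small distance $\varepsilon$ beyond the threshold. Unless $\mathrm P=\mathrm{NP}$, the best achievable root mean square error is of order $\varepsilon^{3/2}$, and the best normalized $\ell_q$ error is of order $\varepsilon^{\min(3/2,\,1+1/q)}$. The Bethe approximation attains these rates. For $q=\infty$ and even degree I also determine the leading term. It is half the squared spontaneous magnetization, and a corrected Bethe formula attains it.

## 1 Introduction

Replacing a dataset by its sufficient statistics loses no information, but it can make that information hard to extract [Mon15, BGS14]. The known hardness results rule out estimators of arbitrarily high precision. They do not say whether the unavoidable error is negligible or serious, nor which estimator to use once the data have been discarded. The message of this paper is that *near the computational threshold the unavoidable error follows a power law, and closed-form estimators match it.*

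We work with the example of [Mon15]. Given $k\ge3$, $\beta>0$ and a simple $k$-regular graph $G=([p],E)$, all known, let

$$p_\theta(s)=\frac1{Z(\theta)}\exp\Big\{-\beta\sum_{ij\in E}s_is_j+\sum_{i=1}^p\theta_is_i\Big\},\qquad s\in\{\pm1\}^p .\tag{1}$$

The sample mean is sufficient for $\theta$, and converges to $\tau_*(\theta)=\mathbb E_\theta s$. The map $\tau_*:\mathbb R^p\to(-1,1)^p$ is a bijection, and the estimation task is to evaluate its inverse $\theta_*$. In the $\{0,1\}$ coordinates of [Mon15], all errors are twice ours.

The distance from the uniqueness threshold is measured by

$$\varepsilon=(k-1)t-1,\qquad t=\tanh\beta .$$

Montanari showed that, for $\varepsilon>0$, the map $\theta_*$ has no fully polynomial approximation scheme unless $\mathrm{RP}=\mathrm{NP}$. We look for the smallest error that polynomial time does allow.

### 1.1 Two explicit estimators

For an edge $ij$, define

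$$w_{ij}=\operatorname{asinh}\frac{\tau_i\cosh2\beta+\tau_j\sinh2\beta}{\sqrt{1-\tau_i^2}},\qquad a_{ij}=\tanh w_{ij}.$$

The *Bethe estimator* is the classical formula that is exact on trees [WT03, NB12, Ric12]:

$$\theta^{\rm B}_i(\tau)=\Big(1-\frac k2\Big)\operatorname{atanh}\tau_i+\frac12\sum_{j\in\partial i}w_{ij}.$$

Let $f(x)=\operatorname{atanh}(t\tanh x)$, let $h_*$ be the largest solution of $h=(k-1)f(h)$, and put $u_*=f(h_*)$. The spontaneous magnetization of the $k$-regular tree is $m_*=\tanh(ku_*)$. Since $f(x)=tx-t(1-t^2)x^3/3+O(x^5)$, we have

$$(1-t^2)h_*^2=3\varepsilon+O(\varepsilon^2),\qquad m_*^2=\frac{3k}{k-2}\,\varepsilon+O(\varepsilon^2).\tag{2}$$

Our second estimator is the *corrected Bethe estimator*

$$\theta^{\rm C}_i(\tau)=\theta^{\rm B}_i(\tau)+\frac{k-2}{2}\,u_*^2\sum_{j\in\partial i}a_{ij}.$$

### 1.2 Where the exponents come from

The following heuristic guides the proofs. The error of $\theta^{\rm B}_i$ is the product of a local magnetization and a long-range covariance. The covariance is at most of order $m_*^2\asymp\varepsilon$. Magnetization, however, destroys long-range order. Order survives if all magnetizations are $O(\sqrt\varepsilon)$, which gives errors of order $\varepsilon^{3/2}$ everywhere. It also survives if a fraction $O(\varepsilon)$ of the vertices is strongly magnetized, which gives errors of order $\varepsilon$ on that fraction. The two scenarios contribute equally in $\ell_2$.

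### 1.3 Paper outline

Section 2 states the results and proves the upper bounds. Section 3 proves the lower bounds. Section 4 discusses earlier work and the limits of our results. Routine facts and graph constructions are deferred to the appendices.

### 1.4 Notations

Norms are normalized: $\|v\|_q=(p^{-1}\sum_i|v_i|^q)^{1/q}$. We write $\partial i$ for the set of neighbors of $i$, $|I|$ for the length of an interval, and $Z(G)$ for the zero-field partition function.

The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k$. We always assume $\varepsilon\le\varepsilon_0(k)$. The symbol $o(1)$ denotes a quantity that vanishes as the girth diverges with $k,\beta$ fixed, uniformly over the graphs concerned.

## 2 The resolution of sufficient statistics

As in [Mon15], the estimator receives the population value of the sufficient statistic.

**Definition 2.1.** Fix $k$ and $\beta$. The *resolution* $\mathrm{res}_q(g)$ is the infimum of those $\xi$ for which some polynomial-time algorithm does the following. Given a $k$-regular graph of girth at least $g$ and a rational $\tau\in(-1,1)^p$, it returns $\hat\theta$ with $\|\hat\theta-\theta_*(\tau)\|_q\le\xi$.

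The resolution is non-increasing in $g$. The case $g=3$ is the class studied in [Mon15].

**Theorem 1.** *For each $k\ge3$ there are $\varepsilon_0,c,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $1\le q\le\infty$, with $\alpha=\min(3/2,\,1+1/q)$.*

*(a) If $G$ has girth at least $C/\varepsilon$, then $\|\theta^{\rm B}(\tau)-\theta_*(\tau)\|_q\le C\varepsilon^\alpha$ for every $\tau$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, we have $\mathrm{res}_q(g)\ge c\varepsilon^\alpha$ for every $g$.*

**Theorem 2.** *Let $k\ge3$ and $0<\varepsilon\le\varepsilon_0$, and let $\bar k\in\{0,1\}$ be the parity of $k$.*

*(a) If $G$ has girth at least $g_0(k,\beta)$, then $\|\theta^{\rm C}(\tau)-\theta_*(\tau)\|_\infty\le\frac12m_*^2+C\varepsilon^{3/2}$ for every $\tau$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, for every $g$,*

$$\mathrm{res}_\infty(g)\ge\xi_*:=\frac14\log\frac{\cosh(2ku_*)}{\cosh(2\bar ku_*)}=\frac12\Big(1-\frac{\bar k}{k^2}\Big)m_*^2+O(\varepsilon^2).$$

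**Corollary 2.2.** *If $\mathrm P\ne\mathrm{NP}$, $k$ is even and $g\ge g_0(k,\beta)$, then*

$$\mathrm{res}_\infty(g)=\frac{3k}{2(k-2)}\,\varepsilon+O(\varepsilon^{3/2}).$$

**Remark 2.3.** Our reductions use a single linear functional of each output $\hat\theta$. By taking medians, the lower bounds therefore extend to randomized estimators, unless $\mathrm{RP}=\mathrm{NP}$.

Before turning to the proofs, we collect some facts about tree recursions. It is convenient to allow degrees at most $k$ and couplings $\beta J_{ij}$ with $J_{ij}=\pm1$. The model (1) has $J\equiv-1$.

For a configuration $s$, define messages on directed edges by

$$u^0_{j\to i}=\beta J_{ij}s_j,\qquad x^R_{j\to i}=\theta_j+\sum_{l\in\partial j\setminus i}u^{R-1}_{l\to j},\qquad u^R_{j\to i}=J_{ij}f(x^R_{j\to i}).$$

They are random variables when $s\sim p_\theta$. The same recursion, run on intervals from $\mathcal U^0_e=[-\beta,\beta]$, yields deterministic intervals $\mathcal X^R_e\ni x^R_e$ and $\mathcal U^R_e\ni u^R_e$. Finally, set $v_0=\beta$, $v_{R+1}=f((k-1)v_R)$ and $\psi(z)=(t+z)/(1+tz)$.

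**Proposition 2.4.** *Assume that $R\ge1$ and that the girth exceeds $2R+2$.*

**Fact 1.** *Given the spins at distance greater than $R$ from $i$, the spin $s_i$ has mean $\tanh(\theta_i+\sum_{j\in\partial i}u^R_{j\to i})$.*

**Fact 2.** *We have $\mathbb E\,s_ie^{-2\beta J_{ij}s_is_j}=\mathbb E\,s_ie^{-2s_iu^R_{j\to i}}$. Moreover, $\sum_{r=1}^R\mathbb E(u^r_e-u^{r-1}_e)^2\le C$ for every directed edge $e$.*

**Fact 3.** *Let $y=\tanh x^R_{i\to j}$ and $y'=\tanh x^R_{j\to i}$. Then $\mathbb E J_{ij}s_is_j=\mathbb E\,\psi(J_{ij}yy')$. If $Z'$ and $\mathbb E'$ refer to the model with the edge $ij$ deleted, then*

$$Z/Z'=\cosh\beta\,(1+tJ_{ij}\mathbb E's_is_j),\qquad \mathbb E's_is_j=\mathbb E'yy'.$$

**Fact 4.** *The intervals are nested in $R$, and $|\mathcal U^R_e|\le2v_R$. If $\theta=0$, then $|u^R_e|\le v_R$. Further, $v_R\downarrow u_*$, and $v_R\le C\sqrt\varepsilon$ when $\varepsilon>0$ and $R\ge1/\varepsilon$.*

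We also use standard convex duality for the model (1), on graphs of maximum degree at most $k$ (see [Mon15, Section 2]). Write $\mu_\tau=p_{\theta_*(\tau)}$, and define the free energy

$$F(\tau)=\max\Big\{\mathrm{Entropy}(\nu)-\beta\,\mathbb E_\nu\sum_{ij\in E}s_is_j\ :\ \mathbb E_\nu s=\tau\Big\}.$$

It is concave and continuous on $[-1,1]^p$, with $\nabla F=-\theta_*$ and $F(0)=\log Z(G)$. The maximizer is $\mu_\tau$. Equivalently, for any $\theta$, the law $\mu_\tau$ minimizes $\mathrm{KL}(\cdot\,\|\,p_\theta)$ among laws with mean $\tau$. Finally,

$$|\theta_{*,i}(\tau)-\operatorname{atanh}\tau_i|\le k\beta,\tag{3}$$

$$\mathrm{KL}(\mu_\tau\|\mu_{\tau'})+\mathrm{KL}(\mu_{\tau'}\|\mu_\tau)=\langle\theta_*(\tau)-\theta_*(\tau'),\tau-\tau'\rangle .\tag{4}$$

The bound (3) holds because $\tau_i=\mathbb E\tanh(\theta_i-\beta\sum_{j\in\partial i}s_j)$.

The upper bounds rest on a second-order formula for the error of the Bethe estimator.

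**Lemma 2.5.** *Let $G$ be $k$-regular of girth greater than $2R+2$, with $R\ge1$, and let $\tau=\tau_*(\theta)$. Fix $i$, and set*

$$u_j=u^R_{j\to i},\qquad d=\max_{j\in\partial i}|\mathcal U^R_{j\to i}|,\qquad \hat X=\operatorname{atanh}\tau_i,\qquad \hat u_j=(\hat X-w_{ij})/2.$$

*Then $\hat X\in\theta_i+\sum_j\mathcal U^R_{j\to i}$ and $\hat u_j\in\mathcal U^R_{j\to i}$. Moreover, uniformly in $\theta\in\mathbb R^p$,*

$$\theta_i-\theta^{\rm B}_i(\tau)=\sum_{j,l\in\partial i,\ j\ne l}a_{ij}\operatorname{Cov}(u_j,u_l)+O(d^3).\tag{5}$$

*Proof.* Let $X=\theta_i+\sum_ju_j$ and $\varphi(m,u)=m\cosh2u-\sinh2u$. Note that $\varphi(\tanh x,u)=\sinh(x-2u)/\cosh x$. Facts 1 and 2, with the definition of $w_{ij}$, give

$$\tanh\hat X=\mathbb E\tanh X,\qquad \varphi(\tau_i,\hat u_j)=\tau_i\cosh2\beta+\tau_j\sinh2\beta=\mathbb E\,\varphi(\tanh X,u_j).\tag{6}$$

The two inclusions follow, because $\varphi$ is affine in $m$, and strictly decreasing in $u$ for $|m|\le1$.

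Expand the first equation of (6) around $\mathbb EX$. The second and third derivatives of $\tanh$ are bounded by a constant times the first. Hence, uniformly in $\theta$,

$$\hat X-\mathbb EX=-\tau_i\operatorname{Var}X+O(d^3).$$

The right side of the second equation equals $\mathbb E\varphi(\tau_i,u_j)+\operatorname{Cov}(\tanh X,\cosh2u_j)$. Since $\partial_u^2\varphi=4\varphi$, this is

$$\varphi(\tau_i,\mathbb Eu_j)+2\varphi(\tau_i,\hat u_j)\operatorname{Var}u_j+2(1-\tau_i^2)\sinh(2\hat u_j)\operatorname{Cov}(X,u_j)+O(d^3).$$

Put $b_j=\cosh2\hat u_j-\tau_i\sinh2\hat u_j$, so that $b_j\ge e^{-2\beta}$. Direct calculation shows that

$$\partial_u\varphi(\tau_i,\hat u_j)=-2b_j,\qquad\varphi(\tau_i,\hat u_j)=a_{ij}b_j,\qquad(1-\tau_i^2)\sinh2\hat u_j=(\tau_i-a_{ij})b_j .$$

Therefore

$$\hat u_j-\mathbb Eu_j=-a_{ij}\operatorname{Var}u_j-(\tau_i-a_{ij})\operatorname{Cov}(X,u_j)+O(d^3).$$

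Now subtract $\theta_i^{\rm B}=\hat X-\sum_j\hat u_j$ from $\theta_i=\mathbb EX-\sum_j\mathbb Eu_j$. The terms proportional to $\tau_i$ cancel, and (5) remains. ∎

*Proof of Theorem 1(a).* Let $\kappa^R_e$ be the minimum of $\tanh^2x$ over $\mathcal X^R_e$. Summing over directed edges, set

$$\Sigma_R=\sum_e|\mathcal U^R_e|,\qquad M_R=\sum_e\kappa^R_e\,|\mathcal X^R_e|.$$

Since $t^2\le1/2$, we have $f'(x)\le t(1-\frac12\tanh^2x)$. Consequently

$$|\mathcal U^{R+1}_e|\le t\big(1-\tfrac12\kappa^{R+1}_e\big)|\mathcal X^{R+1}_e|,\qquad|\mathcal X^{R+1}_{i\to j}|=\sum_{l\in\partial i\setminus j}|\mathcal U^R_{l\to i}|.\tag{7}$$

Summing (7) over $e$ gives $\frac t2M_{R+1}\le(1+\varepsilon)\Sigma_R-\Sigma_{R+1}$.

Let $R_0=\lceil1/\varepsilon\rceil$. By Fact 4, $\Sigma_R\le C\sqrt\varepsilon\,p$ for $R\ge R_0$. Telescoping then yields $\sum_{R=R_0}^{2R_0}M_{R+1}\le C\sqrt\varepsilon\,p$. We can thus fix $R\in(R_0,2R_0]$ such that

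$$M_R+M_{R+1}\le C\varepsilon^{3/2}p.\tag{8}$$

Apply Lemma 2.5 at this depth, and write $d_j=|\mathcal U^R_{j\to i}|\le C\sqrt\varepsilon$. Equation (5) immediately gives $\|\theta-\theta^{\rm B}\|_\infty\le C\varepsilon$.

By the inclusions in the lemma, $w_{ij}=\hat X-2\hat u_j=x+f(x')+O(\sqrt\varepsilon)$ for all $x\in\mathcal X^{R+1}_{i\to j}$ and $x'\in\mathcal X^R_{j\to i}$. Hence

$$a_{ij}^2\le C\big(\kappa^{R+1}_{i\to j}+\kappa^R_{j\to i}+\varepsilon\big).$$

For $l\ne j$, Eq. (7) gives $d_l\le|\mathcal X^{R+1}_{i\to j}|$ and $d_j\le|\mathcal X^R_{j\to i}|$. Also, $\operatorname{Cov}(u_j,u_l)^2\le C\varepsilon^{3/2}\min(d_j,d_l)$. Substituting in (5) and using (8),

$$\sum_i(\theta_i-\theta_i^{\rm B})^2\le C\varepsilon^{3/2}(M_R+M_{R+1})+C\varepsilon^3p\le C\varepsilon^3p .$$

This settles $q\le2$. For $q>2$, use $\|\cdot\|_q\le\|\cdot\|_2^{2/q}\|\cdot\|_\infty^{1-2/q}$. ∎

*Proof of Theorem 2(a).* Choose $R$ with $v_R^2\le u_*^2+\varepsilon^{3/2}$. The matrix $Q_{jl}=\operatorname{Cov}(u_j,u_l)/v_R^2$ is positive semidefinite, with diagonal entries at most one. The off-diagonal entries of an $n\times n$ principal submatrix therefore sum to a number in $[-n,n(n-1)]$. This interval has center $n(n-2)/2$ and radius $n^2/2$.

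Let $a\in\{\pm1\}^k$ have $n_+$ positive and $n_-$ negative entries. In $\sum_{j\ne l}a_jQ_{jl}$, the pairs of opposite sign cancel. Hence

$$\Big|\sum_{j\ne l}a_jQ_{jl}-\frac{k-2}2\sum_ja_j\Big|\le\frac{n_+^2+n_-^2}{2}\le\frac{k^2}2 .$$

By convexity, the bound $k^2/2$ holds for all $a\in[-1,1]^k$. Together with (5), it gives $|\theta_i-\theta_i^{\rm C}|\le k^2u_*^2/2+C\varepsilon^{3/2}$. ∎

The lower bounds will need a region in which the Bethe estimator is asymptotically exact.

**Corollary 2.6.** *There is $C_0=C_0(k)$ such that $\|\theta^{\rm B}(\lambda\mathbf 1)-\theta_*(\lambda\mathbf 1)\|_\infty=o(1)$, uniformly in $\lambda\in[C_0\sqrt\varepsilon,1)$.*

*Proof.* Here $w_{ij}\ge\operatorname{atanh}\lambda$, so $\hat u_j\le0$. By the inclusions of Lemma 2.5 at depth $R_0$, every interval $\mathcal X^{R_0+1}_e$ lies above $\lambda-C\sqrt\varepsilon$. For $C_0$ large, it follows that $\kappa^R_e\ge4\varepsilon$ for all $e$ and all $R>R_0$. By (7), $\max_e|\mathcal U^R_e|$ then contracts by a factor $(1+\varepsilon)(1-2\varepsilon)<1$ at each step. We conclude by (5). ∎

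## 3 Intractability of more accurate estimation

Since $\mathrm{res}_q(g)$ is non-increasing, we may take $g$ as large as we like. We use three published results.

**Max-cut** [BK99]. For a cubic graph $H$, let $\mathrm{unc}(H)$ be the least fraction of edges left uncut by a bipartition. There is $\gamma\in(0,1)$ such that approximating $\mathrm{unc}(H)$ within $\pm\gamma$ is NP-hard.

**Expanders** [Bol80, Fri08]. For every $k\ge3$ and $g$, there are arbitrarily large $k$-regular graphs $B$ of girth at least $g$ whose eigenvalues, apart from the top one, have modulus at most $2\sqrt{k-1}+0.1$. This bound is less than $k$. The bipartite double cover $\tilde B$ therefore has spectral gap and edge expansion at least $c$.

**Local limits** [MMS12, Theorem 2.4 and Lemma 4.1]. Let $\varepsilon>0$, and consider the zero-field ferromagnetic model on $k$-regular graphs of diverging girth. Let $\nu_\pm$ be the plus and minus measures on the $k$-regular tree.

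- For any fixed radius, and all but a vanishing fraction of centers, the law of the spins in a ball converges to the corresponding marginal of $\frac12(\nu_++\nu_-)$.
- If the edge expansion is bounded below, the same holds conditionally on $\sum_is_i>0$, with limit $\nu_+$.
- The probability that $\sum_is_i=0$ vanishes.

### 3.1 Approximating the free energy

We need a version of the theorem of [SS14] that is quantitative in $\varepsilon$.

**Proposition 3.1.** *There is $c_1=c_1(k)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $g$, it is NP-hard to approximate $\log Z(G)$ within $\pm c_1\varepsilon^2p$ on $k$-regular graphs of girth at least $g$.*

*Proof.* Fix $\eta\in(0,1)$ with $2\eta\log(1+1/(2\eta))\le\gamma/4$, and let $\rho=\eta\varepsilon$.

The *backward walk* on directed edges moves from $i\to j$ to $l\to i$, with $l$ uniform in $\partial i\setminus j$. It preserves the uniform measure. Its *lazy* version stays put with probability $1/2$. By Lemma B.1, there is $N=O(\log(1/\varepsilon))$ such that $N$ lazy steps on $\tilde B$ shrink the $L^2$ norm of any centered function by a factor $\varepsilon^2$.

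**The construction.** Independently give each edge of $B$ one of five colors, each with probability $\rho/3$, and otherwise leave it uncolored. By the law of large numbers, we can fix an outcome with two properties:

- Each color has frequency $\rho/3+o(1)$.
- From a uniform edge of any given color, the expected number of moves onto colored edges in $N$ lazy steps is at most $2N\rho+o(1)$.

This colored graph does not depend on the input.

Given a cubic graph $H$, properly color its edges with five colors by the greedy algorithm. Let $G$ have vertex set $V(B)\times\{\pm1\}\times V(H)$. For every edge $ij$ of $B$ and every pair $(\sigma,v)$, proceed as follows.

- If $H$ has an edge $vw$ of the same color as $ij$, join $(i,\sigma,v)$ to $(j,\sigma,w)$. Call this a *crossing* edge.
- Otherwise, join $(i,\sigma,v)$ to $(j,-\sigma,v)$.

Then $G$ covers $B$, so it is $k$-regular with girth at least $g$. The vertices with last coordinate $v$ form *block* $v$, which is a copy of $\tilde B$ with some edges rewired.

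Multiply the spin at $(i,\sigma,v)$ by $\sigma$. Crossing edges then have $J=-1$, and all other edges have $J=+1$. Let $Z_+$ be the partition function with $J\equiv+1$. By the local limit theorem, and by Facts 3 and 4 up to the threshold,

$$\frac1p\log Z_+=\log2+\frac k2\int_0^\beta\psi(\tanh^2h_*)\,d\beta'+o(1),$$

where the integrand is evaluated at $\beta'$. The main term does not depend on $H$.

Let $\Delta=p^{-1}\log(Z_+/Z(G))$ and $A=3(k-1)/(k-2)$. We will show that

$$|\Delta-A\rho\varepsilon\,\mathrm{unc}(H)|\le A\rho\varepsilon\gamma/4+C\varepsilon^3\log(1/\varepsilon)+o(1).\tag{9}$$

This proves the proposition with $c_1=A\eta\gamma/2$.

**Upper bound on $\Delta$.** Flip the blocks on one side of an optimal cut of $H$. This leaves $(\rho\,\mathrm{unc}(H)+o(1))kp/2$ edges with $J=-1$. Change their signs one at a time. By Facts 3 and 4, each change moves $\log Z$ by at most $2\operatorname{atanh}(t\tanh^2h_*)+o(1)$. By (2),

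$$\Delta\le A\rho\varepsilon\,\mathrm{unc}(H)+C\varepsilon^3+o(1).$$

**Lower bound on $\Delta$.** We bound the derivative of $\Delta$ at each $\beta'\le\beta$, with the graph held fixed. Up to the threshold the derivative is $o(1)$. So assume $\varepsilon'=(k-1)\tanh\beta'-1>0$, and evaluate $t,f,h_*$ at $\beta'$.

By Fact 2, there is $R\in[g/8,g/4]$ for which the average of $\mathbb E|u^R_e-u^{R-1}_e|$ over directed edges is $o(1)$. Let $z_e$ be $x^R_e/h_*$, truncated to $[-1,1]$. By Fact 4, truncation changes it by $o(1)$. Thus

$$z_{i\to j}=\frac1{k-1}\sum_{l\in\partial i\setminus j}J_{li}\Gamma(z_{l\to i})+r_{i\to j},\qquad \mathbb E\operatorname*{avg}_e|r_e|=o(1),\tag{10}$$

where, by (2),

$$\Gamma(z)=\frac{(k-1)f(h_*z)}{h_*}=z+\varepsilon'z(1-z^2)+O(\varepsilon^2).$$

Put $\delta=\operatorname{avg}_e(1-z_e^2)$. Fact 3, Eq. (2) and the inequality $|yy'|\le(y^2+y'^2)/2$ give

$$\frac{d\Delta}{d\beta'}\ge\frac{3k}2\,\varepsilon'\,\mathbb E\delta-C\varepsilon^2-o(1).\tag{11}$$

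We next show that messages are nearly constant within blocks. Let $v(e)$ be the block containing the tail of $e$, and let $\bar z_v$ be the mean of $z_e$ over edges with $v(e)=v$. Let $\bar P$ be the lazy backward walk on $G$. Let $\chi_e$ be its expected number of moves onto crossing edges in $N$ steps from $e$.

Iterating (10) gives

$$|z_e-\bar P^Nz(e)|\le CN\varepsilon+2\chi_e+\sum_{n<N}\bar P^n|r|(e).$$

Until it moves onto a crossing edge, the walk agrees with the walk on $\tilde B$. Hence $|\bar P^Nz(e)-\bar z_{v(e)}|\le2\chi_e+\omega_e$, where $\omega_e\ge0$ has mean at most $\varepsilon^2$ in each block.

The average of $\chi_e$ is at most $2N\rho+o(1)$, both over all edges and over crossing edges. Crossing edges have frequency $\rho+o(1)$. We conclude that

$$\mathbb E\operatorname{avg}|z_e-\bar z_{v(e)}|\le C\varepsilon\log(1/\varepsilon)+o(1),\tag{12}$$

whether the average is taken over all directed edges or over crossing ones only.

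Let $Y_v\in\{\pm1\}$ be the sign of $\bar z_v$, and put $\tilde z_e=Y_{v(e)}z_e$. Let $\mathcal F$ be the set of directed crossing edges that join blocks of equal sign. Its frequency is at least $\rho\,\mathrm{unc}(H)-o(1)$.

Multiply (10) by the sign of the block of $i$, and average over directed edges. Since $\Gamma$ is odd,

$$\operatorname*{avg}_e\big(\Gamma(\tilde z_e)-\tilde z_e\big)\ge2\operatorname*{avg}_e\mathbf 1_{\mathcal F}(e)\,\Gamma(\tilde z_e)-\operatorname*{avg}_e|r_e|.$$

The left side is at most $\varepsilon'\delta+C\varepsilon^2$. On the right, (12) for crossing edges lets us replace $\Gamma(\tilde z_e)$ by $|\bar z_{v(e)}|$. Further,

$$\operatorname*{avg}_e\mathbf 1_{\mathcal F}(e)\,|\bar z_{v(e)}|\ge\rho\,\mathrm{unc}(H)-\rho\operatorname*{avg}_v(1-|\bar z_v|)-o(1),$$

and $\operatorname{avg}_v(1-|\bar z_v|)\le\delta+\operatorname{avg}_e|z_e-\bar z_{v(e)}|$. Taking expectations and using (12) again,

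$$(\varepsilon'+2\rho)\,\mathbb E\delta\ge2\rho\,\mathrm{unc}(H)-C\varepsilon^2\log(1/\varepsilon)-o(1).$$

Insert this in (11) and integrate, using dominated convergence for the $o(1)$ terms. We have

$$d\beta'=\frac{(k-1)(1+O(\varepsilon))}{k(k-2)}\,d\varepsilon',\qquad\int_0^\varepsilon\frac{\varepsilon'\,d\varepsilon'}{\varepsilon'+2\rho}\ge\Big(1-\frac\gamma4\Big)\varepsilon .$$

The lower bound in (9) follows. ∎

### 3.2 Proof of Theorem 1(b)

Following [Mon15], we recover free energy differences by integrating the estimator. To obtain the right exponents, we integrate only far enough to leave the ordered phase.

Suppose an estimator has error at most $\xi$ in $\|\cdot\|_q$. For $S\subseteq[p]$, the function $\lambda\mapsto F(\lambda\mathbf 1_S)$ has derivative $-\sum_{i\in S}\theta_{*,i}(\lambda\mathbf 1_S)$. This derivative is monotone, and by (3) it is bounded in modulus by $p(\operatorname{atanh}\lambda+k\beta)$.

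Fix $\lambda_0\in(0,1]$ and $\zeta>0$. By Hölder's inequality, a Riemann sum with a constant number of nodes computes $F(\lambda_0\mathbf 1_S)-\log Z(G)$ within

$$p\big(\lambda_0\,\xi\,(|S|/p)^{1-1/q}+\zeta\big).\tag{13}$$

If $F(\lambda_0\mathbf 1_S)$ can be computed within $o(1)p$, Proposition 3.1 bounds (13) from below. We use two such endpoints.

**A small magnetization everywhere.** Take $S=[p]$ and $\lambda_0=C_0\sqrt\varepsilon$. We know that $F(\mathbf 1)=-\beta|E|$. By Corollary 2.6, integrating $\theta^{\rm B}$ from $\lambda_0$ to $1$ yields $F(\lambda_0\mathbf 1)$ within $o(1)p$. Unless $\mathrm P=\mathrm{NP}$, it follows that $C_0\sqrt\varepsilon\,\xi\ge c_1\varepsilon^2/2$, so $\xi\ge c\varepsilon^{3/2}$.

**Full magnetization on a small set.** Let $R=\lfloor g/4\rfloor$, and let $n(S)$ count the directed paths of $R$ edges that avoid $S$. If each vertex belongs to $S$ independently with probability $2\varepsilon$, then $\mathbb E\,t^Rn(S)\le2p(1-\varepsilon)^R$. The method of conditional expectations therefore finds, in polynomial time, a set with

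$$|S|\le4\varepsilon p,\qquad t^Rn(S)\le4p(1-\varepsilon)^R .$$

Consider the zero-field model on any subgraph of $G\setminus S$. Since $|f(x)|\le t|x|$, the message $|x^R_{j\to i}|$ is at most $\beta t^{R-1}$ times the number of such paths starting at $j$. These bounds sum to $o(1)p$. Inserting the edges of $G\setminus S$ one at a time, Fact 3 gives

$$\log Z(G\setminus S)=(p-|S|)\log2+|E(G\setminus S)|\log\cosh\beta+o(1)p .$$

Under a law with mean $\mathbf 1_S$, the spins in $S$ equal $+1$, and the edges leaving $S$ have zero mean energy. Thus $F(\mathbf 1_S)=\log Z(G\setminus S)-\beta|E(S)|$, where $E(S)$ is the set of edges inside $S$.

Taking $\lambda_0=1$ in (13), we obtain $\xi(4\varepsilon)^{1-1/q}\ge c_1\varepsilon^2/2$, so $\xi\ge c\varepsilon^{1+1/q}$. The two bounds together prove the claim. ∎

### 3.3 Proof of Theorem 2(b)

Suppose an estimator has sup-norm error $\xi<\xi_*$ at girth $g$. We will use it to detect whether the $k$ branches around a vertex lie in the same phase, and from this to compute correlations. All graphs below have maximum degree at most $k$ and girth at least $g$.

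**Step 1: reading off an expectation.** Let $G'$ have vertices $j_1,\dots,j_k$ of degree $k-1$, at mutual distance at least $g$. Let the entries of $\tau'$ lie in a fixed compact subset of $(-1,1)$. We claim that, for any fixed $\zeta>0$, we can compute

$$\Phi=\frac12\log\mathbb E_{\mu_{\tau'}}\exp\Big\{2\beta\sum_{a=1}^ks_{j_a}\Big\}$$

within $\xi+\zeta$.

Add a vertex $i$ adjacent to the $j_a$. By Lemma B.2, the result is an induced subgraph of a $k$-regular graph of girth at least $g$, say on $p$ vertices. Extend $\tau'$ to a vector $\tau$ by the value $1-\delta$ outside $G'$. Flipping $s_i$ shows that

$$\theta_{*,i}(\tau)-\operatorname{atanh}\tau_i=\frac12\log\mathbb E_{\mu_\tau}\big[e^{2\beta\sum_as_{j_a}}\,\big|\,s_i=+1\big].$$

With probability at least $1-p\delta/2$, all spins outside $G'$ equal $+1$. Given this event, the spins of $G'$ follow a model (1) on $G'$ whose means are within $p\delta$ of $\tau'$. By (3) and (4), its divergence from $\mu_{\tau'}$ is at most a constant times $p^2\delta$. Taking $\delta$ to be a small multiple of $p^{-2}$ proves the claim.

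By the same estimate, we may round a bounded number of irrational entries of $\tau'$ to fixed rationals.

**Step 2: phase patterns with identical means.** Let $\mathbb T$ be the rooted tree in which each vertex has $k-1$ children, and let $\mathbb T_L$ consist of its levels $0,\dots,L$. Let $\nu^\pm$ be the ferromagnetic plus and minus measures on $\mathbb T$, with the spins at odd levels flipped. These are extremal Gibbs measures for the zero-field anti-ferromagnet, hence tail trivial [Geo11]. Their root means are $\pm y_*$, where $y_*=\tanh h_*$.

Let $\mathsf A$ be a forest of $2k$ copies of $\mathbb T_L$, with roots $j_1,\dots,j_{2k}$. Let $\theta^\circ$ equal $-\beta$ at the first $k$ roots, $+\beta$ at the other roots, and zero elsewhere. Let $\pi_a^\pm$ be the law $\nu^\pm$ on tree $a$, tilted by $\exp(\theta^\circ_{j_a}s_{j_a})$.

Given a pattern $y\in\{\pm1\}^k$, set $y_{k+a}=y_a$ and define

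$$\nu_y=\frac12\bigotimes_{a\le2k}\nu^{y_a}+\frac12\bigotimes_{a\le2k}\nu^{-y_a},\qquad\pi_y=\frac12\bigotimes_{a\le2k}\pi_a^{y_a}+\frac12\bigotimes_{a\le2k}\pi_a^{-y_a}.$$

The normalizing constants of trees $a$ and $k+a$ have product $\cosh(h_*-\beta)\cosh(h_*+\beta)/\cosh^2h_*$ in either phase. Hence $\pi_y$ is exactly the tilt of $\nu_y$ by $\theta^\circ$.

For $a\le k$, the mean of $e^{2\beta s_{j_a}}$ under $\pi_a^\pm$ is $\cosh(\pm h_*+\beta)/\cosh(\pm h_*-\beta)=e^{\pm2u_*}$. Therefore

$$\frac12\log\mathbb E_{\pi_y}e^{2\beta\sum_{a\le k}s_{j_a}}=\Phi_y:=\frac12\log\cosh\Big(2u_*\sum_{a\le k}y_a\Big).$$

Define $\tilde\pi_a^\pm$ by drawing level $L$ from $\nu^\pm$, and the other levels from their conditional law under $\pi_a^\pm$. The density of level $L$ under $\pi^\pm_a$, relative to $\nu^\pm$, lies in $[e^{-2\beta},e^{2\beta}]$. By the Markov property and tail triviality, it tends to one as $L\to\infty$. So $\mathrm{KL}(\tilde\pi_a^\pm\|\pi_a^\pm)\to0$.

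Form the mixture $\tilde\pi_y$ from the $\tilde\pi_a^\pm$ as above. By convexity of the divergence, we can fix $L$ such that $\mathrm{KL}(\tilde\pi_y\|\pi_y)\le\zeta$ for every $y$. Two properties of $\tilde\pi_y$ hold exactly:

- Its mean vector $\tau^{\mathsf A}$ does not depend on $y$.
- The joint law of its level-$L$ spins is invariant under a global flip.

Call a graph $G'\supseteq\mathsf A$ *$y$-good* if the vertices of $\mathsf A$ at levels below $L$ have no further neighbors, and the zero-field law on $\mathsf A$ is within $\zeta'$ of $\nu_y$ in total variation. Let $\tau'$ equal $\tau^{\mathsf A}$ on $\mathsf A$ and zero elsewhere. We claim that, if $\zeta'$ is small enough in terms of $L$ and $\zeta$, then

$$|\Phi-\Phi_y|\le C\sqrt\zeta\qquad\text{for every $y$-good }G'.\tag{14}$$

Indeed, extend $\tilde\pi_y$ to $G'$ using the zero-field conditional law of the remaining spins. This conditional law depends only on level $L$ and commutes with the flip. The extension therefore has mean $\tau'$.

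The extension has the same conditional law outside $\mathsf A$ as $p_{\theta^\circ}$. Its divergence from $p_{\theta^\circ}$ thus equals that of the marginals on $\mathsf A$, which is at most $2\zeta$ for small $\zeta'$. The minimizing property of $\mu_{\tau'}$ gives $\mathrm{KL}(\mu_{\tau'}\|p_{\theta^\circ})\le2\zeta$. Pinsker's inequality now proves (14).

We use two patterns: the *aligned* one, $y=\mathbf 1$, and the *balanced* one, with $\lceil k/2\rceil$ plus signs followed by minus signs. Their values $\Phi_y$ differ by $2\xi_*$. Since $\xi<\xi_*$, for $\zeta$ small Steps 1 and 2 give a polynomial-time test that distinguishes graphs good for one pattern from graphs good for the other.

**Step 3: computing correlations.** Let $W$ be any graph, with distinct vertices $a,b$ of degree less than $k$. Let $\varrho=\mathbb E\,s_as_b$ in the zero-field model on $W$. We show that the test determines $\varrho$ to any fixed accuracy.

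Fix a large integer $D$. Take two copies $K_1,K_2$ of the graph of Lemma B.3, each with $7D+2k$ terminals. Reserve $2\lceil k/2\rceil$ terminals of $K_1$ and $2\lfloor k/2\rfloor$ of $K_2$. Their neighborhoods form $\mathsf A$, labeled so that $K_1$ carries the plus signs of the balanced pattern.

For $0\le n\le4D$, build $G'_n$ by linking the other terminals of $K_1$ and $K_2$ in distinct pairs:

- $D$ pairs are linked through separate copies of $W$, with one terminal joined to $a$ and the other to $b$.
- $2D$ pairs are linked by paths of two edges.
- $n$ pairs are linked by single edges.

A cycle that uses a link must traverse $K_1$ or $K_2$ between distinct terminals. Hence $G_n'$ has girth at least $g$. For the same reason, the roots of $\mathsf A$ remain at mutual distance at least $g$.

Let $s,s'$ be the spins of two linked terminals. Summing over the interior of the link gives a factor proportional to $1+t^2\varrho\,ss'$, $1+t^2ss'$ or $1-tss'$, respectively.

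Suppose first that the mixture law in Lemma B.3 is exact. The phases $Y_1,Y_2$ of the two copies then have law proportional to $\exp(\mathcal J_nY_1Y_2)$, where

$$\mathcal J_n=D\operatorname{atanh}(t^2y_*^2\varrho)+2D\operatorname{atanh}(t^2y_*^2)-n\operatorname{atanh}(ty_*^2).$$

Given the phases, the law on $\mathsf A$ is unaffected by the links. The product of the link factors is bounded above and below in terms of $D$, uniformly in $\varrho$. We may therefore choose the accuracy in Lemma B.3 after $D$, so that the true law on $\mathsf A$ is within $\zeta'/2$ of this ideal one.

Choose $\mathcal J_*$ with $e^{-2\mathcal J_*}\le\zeta'/2$. This constant does not depend on $D$. The graph $G'_n$ is good for the aligned pattern when $\mathcal J_n\ge\mathcal J_*$, and for the balanced pattern when $\mathcal J_n\le-\mathcal J_*$.

For large $D$, the test answers "aligned" at $n=0$ and "balanced" at $n=4D$. Find $n$ such that it answers "aligned" at $n$ and "balanced" at $n+1$. Then $|\mathcal J_n|\le\mathcal J_*+\beta$. This determines $\varrho$ with an error that vanishes as $D\to\infty$.

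Finally, insert the edges of a $k$-regular graph $G$ of girth at least $g$ one at a time. By Fact 3, each insertion multiplies the partition function by $\cosh\beta\,(1-t\varrho)$, for a correlation $\varrho$ of the kind just computed. With $D$ a large constant, we obtain $\log Z(G)$ within $c_1\varepsilon^2p$. By Proposition 3.1, $\mathrm P=\mathrm{NP}$. ∎

## 4 Discussion and related literature

Theorem 1 can be read as an exchange rate between sufficient statistics and raw data. For bounded fields, the estimator of [Mon15, Section 3.2], truncated to the parameter range, has root mean square error $O(n^{-1/2})$ from $n$ raw samples. The first path in Section 3.2 involves only bounded fields. So, in the worst case, $C\varepsilon^{-3}$ raw samples serve a polynomial-time statistician better than the sufficient statistic of an infinite sample. This number does not depend on $p$.

The closest earlier results are those of Montanari [Mon15] and of Bresler, Gamarnik and Shah [BGS14]. Both exclude fully polynomial approximation schemes. The latter paper treats the hard-core model and asks about coarser approximations. Neither identifies the achievable error or an optimal estimator. Jayakumar et al. [JSV+26] take a complementary route, restoring tractability by keeping moments of higher order.

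The Bethe estimator is widely used for inverse Ising problems [WT03, NB12, Ric12]. I am not aware of an earlier worst-case optimality result for it beyond the uniqueness threshold. The description of a Gibbs measure by random approximate solutions of the tree recursion, as in (10), is close in spirit to the Bethe states of [CP19].

Encoding a cut in the phases of bipartite graphs is the method of [Sly10, SS14, GSV16], and Lemma B.3 is a large-girth version of their gadget. Proposition 3.1 needs a different analysis, because a fraction of order $\varepsilon$ of all edges must join different blocks. Recent work near the threshold studies the critical window [GSV26] and the growth of running time [JLY26] for approximate counting. Here $\varepsilon$ is fixed, and the quantity of interest is the attainable accuracy.

Our lower bounds apply to the whole class of regular graphs, but the upper bounds need large girth. Whether short cycles change the exponents remains open. For odd $k$, the leading terms in Theorem 2 differ by a factor $1-k^{-2}$. We also do not determine the resolution far from the threshold.

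## Appendix A. Simple properties of tree recursions

We prove Proposition 2.4. Facts 1 and 3 follow by conditioning on the boundary of a tree neighborhood and summing its spins from the leaves inward. At each step one uses

$$\sum_{s_j=\pm1}e^{\beta Js_is_j+xs_j}=2\sqrt{\cosh(x+\beta)\cosh(x-\beta)}\;e^{Jf(x)s_i}.\tag{15}$$

The ratio $Z/Z'$ comes from $e^{\beta Js_is_j}=\cosh\beta\,(1+tJs_is_j)$.

**Fact 2.** Let $\mathcal G_r$ be generated by all spins except those at distance $1,\dots,r$ from $i$ in the branch through $j$. Comparing (15) for $J$ and $-J$ gives

$$\mathbb E\big[e^{-2\beta J_{ij}s_is_j}\,\big|\,\mathcal G_r\big]=e^{-2s_iu^r_{j\to i}}.$$

Since $s_i$ is $\mathcal G_r$-measurable, the first claim follows. The $\sigma$-fields decrease with $r$, so the right side is a bounded reverse martingale. Its increments are orthogonal, and have modulus at least $2e^{-2\beta}|u^r_{j\to i}-u^{r-1}_{j\to i}|$. This proves the second claim.

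**Fact 4.** Nesting follows by induction from $|f|<\beta$. The derivative $f'$ is even and decreasing in $|x|$. Thus $f$ maps an interval of length $2a$ to one of length at most $2f(a)$, which gives the bounds involving $v_R$. Monotonicity gives $v_R\downarrow u_*$.

On $[0,(k-1)\beta]$ we have $f(x)\le tx/\sqrt{1+cx^2}$. Hence $v_{R+1}^{-2}\ge(1+\varepsilon)^{-2}(v_R^{-2}+c)$. For $R\ge1/\varepsilon$, this yields

$$v_R^{-2}\ge c\sum_{r=1}^R(1+\varepsilon)^{-2r}\ge c'/\varepsilon .\qquad∎$$

## Appendix B. Graph constructions

**Lemma B.1.** *One step of the lazy backward walk on $\tilde B$ contracts the $L^2$ norm of centered functions by a factor $1-c$.*

*Proof.* Let $P$ be the non-lazy walk and $z$ a centered function. Let $\bar z_i$ be the mean of $z$ over the $2k$ directed edges incident to $i$. The transitions at $i$ connect these $2k$ edges, because $K_{k,k}$ minus a perfect matching is connected for $k\ge3$.

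The Dirichlet form $\langle z,(I-P)z\rangle$ therefore controls the mean square of $z_e-\bar z_i$ over incident pairs. It then also controls the mean square of $\bar z_i-\bar z_j$ over edges. The spectral gap of $\tilde B$ gives $\langle z,(I-P)z\rangle\ge c\|z\|^2$, so $\|z-Pz\|\ge c\|z\|$. Finally, the parallelogram identity gives

$$\|(z+Pz)/2\|^2\le\|z\|^2-\|z-Pz\|^2/4 .\qquad∎$$

**Lemma B.2.** *For fixed $k$ and $g$, any graph of maximum degree at most $k$ and girth at least $g$ can be embedded in polynomial time as an induced subgraph of a $k$-regular graph of girth at least $g$.*

*Proof.* Give each vertex one slot for each missing edge. Color the slots greedily with a bounded number $n\ge3$ of colors, so that distinct slots within distance $g$ get different colors. Fix an $n$-regular bipartite graph $B'$ of girth at least $g$, and properly color its edges with $n$ colors.

Place a copy of the given graph at each vertex of $B'$. Join each slot to the same slot in the neighboring copy, across the edge of that color. A cycle shorter than $g$ that left one copy would project to a non-backtracking closed walk in $B'$ shorter than $g$. This is impossible. ∎

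**Lemma B.3.** *Let $\varepsilon>0$, and fix $r,L,g$ and an accuracy. There is a graph $K$ of maximum degree $k$ and girth at least $g$, with $r$ terminals at mutual distance at least $g+2L$, such that the following holds. The balls of radius $L$ around the terminals are copies of $\mathbb T_L$. Their joint law under the zero-field model (1) is within the given accuracy, in total variation, of $\frac12(\nu^+)^{\otimes r}+\frac12(\nu^-)^{\otimes r}$.*

*Proof.* Start from $\tilde B$, and flip one side to make the model ferromagnetic. Fix a small $\zeta>0$. By tail triviality, there is $L'$ with the following property. Under $\nu_+$, with probability at least $1-\zeta$, the conditional law of the ball of radius $L+1$ given the sphere of radius $L'$ is within $\zeta$ of its $\nu_+$ marginal.

Take the girth large. Choose $r$ vertices on the unflipped side, far apart, at which the conditional local limit theorem holds for radius $L'$. Given all spins at distance at least $L'$ from these vertices, the $r$ balls are independent.

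Let $\mathcal E_\pm$ be the event that all their conditional laws at radius $L+1$ are within $\zeta$ of $\nu_\pm$. Conditioning on the sign of $\sum_is_i$ shows that $\mathcal E_+\cup\mathcal E_-$ has probability at least $1-r\zeta-o(1)$. The two events are disjoint and are exchanged by the global flip. The joint law of the balls is thus within $O(r\zeta)+o(1)$ of $\frac12\nu_+^{\otimes r}+\frac12\nu_-^{\otimes r}$.

Now delete one edge at each chosen vertex. This multiplies the density by a bounded, positive, flip-invariant function, so the two phases keep equal weights. Deleting an edge splits $\nu_\pm$ into independent plus (or minus) measures on two copies of $\mathbb T$. Undoing the flip and taking $\zeta$ small completes the proof. ∎
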